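\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{property}{Property}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\I}{\mathcal I}
\newcommand{\Chat}{\widehat C}
\newcommand{\dhat}{\widehat d}
\newcommand{\Hyp}{\mathrm H}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\Ran}{\operatorname{Ran}}
\newcommand{\dist}{\operatorname{dist}}

\title{Optimal Stabilization Prefactors under Markov Switching\\
Can Have Exponentially Large Growth Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a controllable pair with largest controllability index $\mu$, Quan and
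Wang showed that the optimal stabilization prefactor at decay rate $\delta$
has order $\delta^{\mu-1}$. We determine how far this law extends when an
observed Markov chain without absorbing states switches the system among
finitely many controllable modes. Let $\mu\ge2$ be the largest index among
the modes, and let $\Chat_p(\delta)$ be the least $L^p$ size of the pathwise
prefactor $\sup_te^{\delta t}\norm{x(t)}$ over all causal controls. For
$0<p<1$ with $p\le1/(\mu-1)$, the order is still $\delta^{\mu-1}$. For
$1/(\mu-1)<p<1$, we prove that
$$
\Chat_p(\delta)=O(\delta^{\alpha}),
\qquad
\alpha=\frac{\lfloor1/p\rfloor}{(1-p)^{\mu-1-\lfloor1/p\rfloor}},
$$
with a matching lower bound under a transversality condition. The condition
is generic for single-input systems in which every mode has enough
successors. For $p=1/2$ the sharp exponent is thus $2^{\mu-2}$. In the same
range of $p$ and under the same condition, the least order of a
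mode-dependent linear controller with $p$th-moment decay rate $\delta$ is
comparable to $\delta^{p\alpha-1}$. A single controller attains both optimal
orders.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

We study the Markov jump linear system
\begin{equation}\label{eq:system}
    \dot x(t)=A_{\theta(t)}x(t)+B_{\theta(t)}u(t),
    \qquad
    A_i\in\R^{n\times n},\quad B_i\in\R^{n\times m},
    \qquad t\ge0.
\end{equation}
The mode $\theta(t)$ is a right-continuous Markov chain on a finite set
$\I$, with jump rates $q_{ij}$, and it is known to the controller. Two
assumptions are in force throughout: every pair $(A_i,B_i)$ is controllable,
and every mode has a nonempty set of successors
$S_i:=\{j\ne i:q_{ij}>0\}$. Euclidean norms and their operator norms are
written $\norm{\cdot}$, and $\E_i$ denotes expectation given $\theta(0)=i$.

\vskip 5pt
\noindent{\bf Motivation and significance}
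For a single controllable pair $(A,B)$ with largest controllability index
$\mu$, Quan and Wang~\cite{QW} proved that
\begin{equation}\label{eq:QW}
    \inf_K\sup_{t\ge0}e^{\delta t}\norm{e^{(A+BK)t}}
    \asymp\delta^{\mu-1},
    \qquad \delta\to+\infty.
\end{equation}
Overshoot estimates of this kind are a standard tool for stabilizing switched
systems \cite{SWXY}: over a typical holding time, the factor $e^{-\delta t}$
outweighs any power of $\delta$. The lower bound in \eqref{eq:QW} suggests a
limit to that reasoning. The peak cannot be removed, and a random jump may
arrive while it lasts. The next mode then starts from a large state and
produces a peak of its own.

Under random switching the prefactor is a random variable. For $p>0$ we
measure it in $L^p$ and put
\begin{equation}\label{eq:Chat}
    \Chat_p(\delta)
    :=
    \max_{i\in\I}\ \sup_{\norm{x(0)}=1}\ \inf_u\
    \Bigl(\E_i\sup_{t\ge0}e^{p\delta t}\norm{x(t)}^p\Bigr)^{1/p}.
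\end{equation}
The infimum runs over all causal controls, as defined in
Subsection~\ref{sec:jumps}. A lower bound for $\Chat_p$ therefore applies to
nonlinear and time-varying feedbacks, with any amount of memory.

We also ask how much memory a linear controller needs. A \emph{linear
controller of order $d$} has the form
\begin{equation}\label{eq:controller}
    u=K_{\theta(t)}x+L_{\theta(t)}z,
    \qquad
    \dot z=E_{\theta(t)}x+F_{\theta(t)}z,
    \qquad z(t)\in\R^d,
\end{equation}
with constant matrices in each mode. It has \emph{$p$th-moment decay rate
$\delta$} if, for every initial mode $i$ and every $(x(0),z(0))$,
\begin{equation}\label{eq:rate}
    \sup_{t\ge0}e^{p\delta t}\,\E_i\norm{(x(t),z(t))}^p<+\infty.
\end{equation}
Let $\dhat_p(\delta)$ be the least order of such a controller. No bound on the
gains or on the prefactor is imposed in this definition.

We show that the sharp worst-case growth of both quantities is governed by
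one exponent. It equals $\mu-1$ up to $p=1/(\mu-1)$. For each fixed
$p\in(0,1)$, however, it grows exponentially with $\mu$.

\vskip 5pt
\noindent{\bf Main results}
Set $\mathcal R^i_0:=\{0\}$ and
\[
    \mathcal R^i_l:=\Ran[B_i,A_iB_i,\ldots,A_i^{l-1}B_i],
    \qquad
    \mu:=\min\{l:\mathcal R^i_l=\R^n\text{ for all }i\in\I\}.
\]
We assume $\mu\ge2$. For $0<p<1$ and integers $0\le r<k\le\mu-1$, define
\begin{equation}\label{eq:alpha}
    \beta(r,k):=\frac{k-r}{(1-p)^r},
    \qquad
    r_p:=\max\{0,\mu-1-\lfloor1/p\rfloor\},
    \qquad
    \alpha:=\beta(r_p,\mu-1).
\end{equation}
The lower bounds use the transversality condition
\begin{equation}\label{eq:H}
    \Hyp(r,k):\qquad
    \mathcal R^i_r\cap\bigcap_{j\in S_i}\mathcal R^j_k=\{0\}
    \quad\text{for every }i\in\I.
\end{equation}
It says that each direction reached within $r$ steps in one mode needs more
than $k$ steps in some successor of that mode. Note that $\Hyp(0,k)$ always
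holds. In both theorems, $c_0,C_0,\delta_0$ are positive constants depending
only on $p$, the pairs $(A_i,B_i)$ and the rates $q_{ij}$.

\begin{theorem}\label{thm:prefactor}
Let $0<p<1$. Then
\begin{equation}\label{eq:main-upper}
    \Chat_p(\delta)\le C_0\,\delta^{\alpha},
    \qquad \delta\ge\delta_0.
\end{equation}
If $\Hyp(r,k)$ holds, then
\begin{equation}\label{eq:main-lower}
    \Chat_p(\delta)\ge c_0\,\delta^{\beta(r,k)},
    \qquad \delta\ge\delta_0.
\end{equation}
In particular, $\Chat_p(\delta)\asymp\delta^\alpha$ as $\delta\to+\infty$
whenever $\Hyp(r_p,\mu-1)$ holds.
\end{theorem}

\begin{remark}
$(i)$
If $p\le1/(\mu-1)$, then $r_p=0$ and $\alpha=\mu-1$, so the order in
\eqref{eq:QW} persists with no transversality assumption. If $p>1/(\mu-1)$,
then $\alpha>\mu-1$. Example~1 satisfies $\Hyp(r_p,\mu-1)$ for every
$p\in(0,1)$ and every $\mu\ge2$. Hence $\alpha$ is the smallest exponent that
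can be guaranteed in terms of $p$ and $\mu$. It does not depend on the size of
the positive jump rates. The restriction $p<1$ is needed: if $\Hyp(1,k)$ holds
for some $k\ge2$, then $\Chat_p(\delta)=+\infty$ for $p\ge1$ and large
$\delta$, by Proposition~\ref{prop:lower}.

$(ii)$
The exponent arises as follows. To prevent peaks from compounding, a nearly
optimal control must keep a time integral of $p$th powers of the state
bounded. For $p<1$ this can be arranged with tall, thin pulses, but a pulse of
area $h$ must then have height of order at least $h^{1/(1-p)}$. Along a
controllability chain, the height of one pulse is the area of the pulse in its
derivative. The power $1/(1-p)$ is therefore applied repeatedly.
\end{remark}

The supremum in \eqref{eq:Chat} is inside the expectation, and our proof of
\eqref{eq:main-lower} uses this. The next theorem shows that the same exponent
governs the usual moment stability \eqref{eq:rate}.

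\begin{theorem}\label{thm:order}
Let $1/(\mu-1)<p<1$. Then
\begin{equation}\label{eq:order-upper}
    \dhat_p(\delta)\le C_0\,\delta^{p\alpha-1},
    \qquad \delta\ge\delta_0.
\end{equation}
A controller with $p$th-moment decay rate $\delta$ and order at most
$C_0\delta^{p\alpha-1}$ can be chosen so that, when $z(0)=0$,
\begin{equation}\label{eq:order-prefactor}
    \Bigl(\E_i\sup_{t\ge0}e^{p\delta t}\norm{x(t)}^p\Bigr)^{1/p}
    \le C_0\,\delta^\alpha\norm{x(0)},
    \qquad i\in\I.
\end{equation}
If $\Hyp(r,k)$ holds with $r\ge1$ and $p\beta(r,k)>1$, then
\begin{equation}\label{eq:order-lower}
    \dhat_p(\delta)\ge c_0\,\delta^{p\beta(r,k)-1},
    \qquad \delta\ge\delta_0.
\end{equation}
In particular, $\dhat_p(\delta)\asymp\delta^{p\alpha-1}$ as
$\delta\to+\infty$ whenever $\Hyp(r_p,\mu-1)$ holds.
\end{theorem}

\begin{remark}
$(i)$
For $1/(\mu-1)<p<1$ and under $\Hyp(r_p,\mu-1)$, the two theorems give
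\[
    \dhat_p(\delta)\asymp\Chat_p(\delta)^p/\delta.
\]
Linear controllers then reach every decay rate, but their order must tend to
infinity, although both the state and the mode are measured exactly.

$(ii)$
The quantity $\delta^{p\alpha-1}$ is the ratio between the time scale
$1/\delta$ and the width $\delta^{-p\alpha}$ of the thinnest pulse. The lower
bound rests on a Nikolskii inequality, which limits how sharply a solution of
a linear differential equation of given order can concentrate. The upper
bound approximates the pulses by damped trigonometric polynomials.
\end{remark}

\noindent{\bf Related work}
The peaking of a single linear system under fast pole placement was studied
by Izmailov~\cite{Izmailov}; see also \cite{PTKSS}. The optimized prefactor
was introduced in \cite{QW}, and Huang, Quan and Wang~\cite{HQW} found its
growth scale for Schr\"odinger equations. None of these works involves
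switching. Property~\ref{pr:chain} below is a trajectory form of the
feedback-invariant chain relation used in \cite{QW}.

For jump systems, the closest earlier work is by Fang and
Loparo~\cite{FL}. They proved that controllability of the modes implies almost
sure stabilizability, showed that this fails for moment stabilizability, and
gave sufficient conditions for the latter. Colonius and Mazanti~\cite{CM}
obtained arbitrary almost sure decay rates for a class of randomly switched
systems. In mean square, coupled Riccati equations characterize
stabilizability and produce static gains \cite{FL,CFT}. An advantage of dynamic
over static state feedback in a different problem, co-stabilization, is shown
in \cite{ZOS}. We know of no earlier sharp bound for the prefactor or for the
controller order of \eqref{eq:system} when $p<1$.

Several tools are borrowed. That a derivative can be made small in $L^p$,
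$p<1$, by concentrating it is familiar from Sobolev spaces with such exponents
\cite{Peetre}. Cutoffs built by convolving box functions are classical
\cite[Section~1.3]{Hormander}, as are Jackson kernels \cite[Chapter~7]{DL}.
Lemma~\ref{lem:nikolskii} is a form of an inequality of Borwein and
Erd\'elyi~\cite{BE}.

Section~\ref{sec:preliminaries} fixes notation and states three elementary
properties. Theorem~\ref{thm:prefactor} is proved in
Section~\ref{sec:prefactor}, and Theorem~\ref{thm:order} in
Section~\ref{sec:order}. Section~\ref{sec:examples} treats an explicit family
and generic single-input systems. The remaining proofs are in
Section~\ref{sec:appendix}.

\section{Preliminaries}
\label{sec:preliminaries}

From now on, $c$ and $C$ denote positive constants that may change from line
to line. They depend only on $p$, the pairs $(A_i,B_i)$ and the rates $q_{ij}$.

\subsection{Jump times and causal controls}
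\label{sec:jumps}

Put $q_i:=\sum_{j\in S_i}q_{ij}>0$ and $\bar q:=\max_iq_i$. Let
$0=T_0<T_1<\cdots$ be the jump times, and let $\theta_\nu:=\theta(T_\nu)$.
Almost surely, each $T_\nu$ is finite and $T_\nu\to\infty$. Let $\F_\nu$ be
generated by the history $(\theta_0,T_1,\theta_1,\ldots,T_\nu,\theta_\nu)$. On
the event $\{\theta_\nu=i\}$,
\begin{equation}\label{eq:law}
    \mathbb P\bigl(T_{\nu+1}-T_\nu\in dt,\ \theta_{\nu+1}=j\mid\F_\nu\bigr)
    =q_{ij}e^{-q_it}\,dt,
    \qquad j\in S_i.
\end{equation}

A control is \emph{causal} if, on each interval $[T_\nu,T_{\nu+1})$, it is
given by a Borel function of $t$ and this history that is locally integrable
in $t\in[T_\nu,\infty)$. In \eqref{eq:Chat} the initial state is fixed before
the control, so this class contains the inputs generated by well-posed causal
feedback laws. A \emph{trajectory of mode $i$} is a solution $\xi$ on
$[0,\infty)$ of $\dot\xi=A_i\xi+B_iv$ with $v$ locally integrable.

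The upper bounds use matrix functions $X_i,U_i$ on $[0,\infty)$, with $U_i$
locally bounded, such that
\begin{equation}\label{eq:XU}
    \dot X_i=A_iX_i+B_iU_i,
    \qquad X_i(0)=I_n,
    \qquad i\in\I.
\end{equation}
We call them a \emph{$(\delta,M)$-family} if
\begin{equation}\label{eq:family}
    \sup_{t\ge0}e^{\delta t}\norm{X_i(t)}\le M,
    \qquad
    \bar q\int_0^\infty e^{p\delta t}\norm{X_i(t)}^p\,dt\le\frac12,
    \qquad i\in\I.
\end{equation}

\begin{property}\label{pr:family}
For a $(\delta,M)$-family, the random variables
\[
    Y_\nu:=e^{\delta(T_{\nu+1}-T_\nu)}
    \norm{X_{\theta_\nu}(T_{\nu+1}-T_\nu)}
\]
satisfy $\E_i[Y_\nu^p\mid\F_\nu]\le1/2$. Moreover,
$\Chat_p(\delta)\le2^{1/p}M$.
\end{property}

\subsection{Controllability flags and scalar profiles}
\label{sec:flags}

Write $D^i_l(x):=\dist(x,\mathcal R^i_l)$. Then $D^i_0(x)=\norm x$, and
$D^i_l(x)$ is nonincreasing in $l$.

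\begin{property}\label{pr:chain}
If $\xi$ is a trajectory of mode $i$ and $\xi(t)\to0$ as $t\to\infty$, then
\begin{equation}\label{eq:chain}
    D^i_{l+1}(\xi(t))\le\norm{A_i}\int_t^\infty D^i_l(\xi(s))\,ds,
    \qquad t\ge0,\quad l\ge0.
\end{equation}
\end{property}

The next property reduces the construction of trajectories to that of one
scalar function.

\begin{property}\label{pr:profile}
Let $\Lambda\ge1$. Let $\chi\in C^{\mu-1}([0,\infty))$, with $\chi^{(\mu-1)}$
locally Lipschitz, satisfy $\chi(0)\ge1/\Lambda$ and
$|\chi^{(l)}(0)|\le\Lambda$ for $1\le l\le\mu-1$. Then \eqref{eq:XU} has a
solution with
\begin{equation}\label{eq:profile}
    \norm{X_i(t)}\le C_\Lambda(1+t)^{\mu-1}
    \sum_{l=0}^{\mu-1}|\chi^{(l)}(t)|,
    \qquad t\ge0,
\end{equation}
where $C_\Lambda$ depends only on $\Lambda$ and the pairs $(A_i,B_i)$. The
entries of $X_i$ and $U_i$ are linear combinations of the functions
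$t^a\chi^{(l)}(t)$ with $0\le a\le\mu-1$ and $0\le l\le\mu$.
\end{property}

All three properties are proved in Appendix~\ref{app:properties}.

\section{Proof of Theorem~\ref{thm:prefactor}}
\label{sec:prefactor}

For the lower bound we allow $0<p\le1$. Assume $\Hyp(r,k)$, and put
\begin{equation}\label{eq:g}
    \eta:=(1-p)^r,
    \qquad
    g_i(x):=\Bigl(\sum_{j\in S_i}q_{ij}D^j_k(x)^p\Bigr)^{1/p},
\end{equation}
with the convention $0^0=1$. The function $D^i_r+g_i$ is continuous and
homogeneous of degree one. By \eqref{eq:H} it vanishes only at the origin.
Hence
\begin{equation}\label{eq:coercive}
    \norm x\le C\bigl(D^i_r(x)+g_i(x)\bigr),
    \qquad x\in\R^n,\quad i\in\I.
\end{equation}
The lower bounds of both theorems come from the following deterministic
inequality.

\begin{lemma}\label{lem:interpolation}
Let $0<p\le1$ and assume $\Hyp(r,k)$. There is $\sigma_0>0$ with the following
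property. Let $\sigma\ge\sigma_0$, and let $\xi$ be a trajectory of mode $i$
for which
\[
    G(t):=\sup_{s\ge t}e^{\sigma s}\norm{\xi(s)}
    \qquad\text{and}\qquad
    I:=\int_0^\infty e^{p\sigma t}g_i(\xi(t))^p\,dt
\]
are finite. Then
\begin{equation}\label{eq:interpolation}
    D^i_k(\xi(0))
    \le C\,I^{(1-\eta)/p}\int_0^\infty t^{k-r-1}e^{-\sigma t}G(t)^\eta\,dt.
\end{equation}
If $r\ge1$, then also
\begin{equation}\label{eq:G-by-g}
    G(t)\le C\sup_{s\ge t}e^{\sigma s}g_i(\xi(s)),
    \qquad t\ge0.
\end{equation}
\end{lemma}

\begin{proof}
We drop the index $i$ and set $G_l(t):=\sup_{s\ge t}e^{\sigma s}D_l(\xi(s))$.
These functions are finite, and $G_0=G$.

Let $0\le l<r$. Since $D_r\le D_{l+1}$, inequality \eqref{eq:coercive} gives
$D_l\le C(D_{l+1}+g)$. Consequently,
\[
    D_l\le CD_{l+1}+\min\{D_l,Cg\}\le CD_{l+1}+CD_l^{1-p}g^p.
\]
Insert this into \eqref{eq:chain}. For $t'\ge t$ we get
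\begin{align*}
    e^{\sigma t'}D_{l+1}(\xi(t'))
    &\le C\int_{t'}^\infty e^{-\sigma(s-t')}
    \Bigl(G_{l+1}(t)+G_l(t)^{1-p}e^{p\sigma s}g(\xi(s))^p\Bigr)\,ds\\
    &\le\frac C\sigma\,G_{l+1}(t)+C\,G_l(t)^{1-p}I.
\end{align*}
Take the supremum over $t'\ge t$. If $\sigma_0$ is large, the first term on
the right can be absorbed, and so $G_{l+1}\le CG_l^{1-p}I$. We apply this for
$l=0,\ldots,r-1$. Since $\sum_{l<r}(1-p)^l=(1-\eta)/p$, the result is
\begin{equation}\label{eq:Gr}
    G_r(t)\le C\,G(t)^\eta I^{(1-\eta)/p}.
\end{equation}
For $r=0$ this is trivial. Next, $k-r$ applications of \eqref{eq:chain} give
\[
    D_k(\xi(0))\le C\int_0^\infty t^{k-r-1}D_r(\xi(t))\,dt.
\]
Since $D_r(\xi(t))\le e^{-\sigma t}G_r(t)$, estimate \eqref{eq:interpolation}
follows from \eqref{eq:Gr}.

If $r\ge1$, then \eqref{eq:coercive} gives $\norm x\le C(D_1(x)+g(x))$, while
\eqref{eq:chain} gives $G_1\le CG/\sigma$. Absorbing this term proves
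\eqref{eq:G-by-g}.
\end{proof}

\begin{proposition}[Lower bound for the prefactor]\label{prop:lower}
Assume $\Hyp(r,k)$, and let $\delta$ be sufficiently large. If $0<p<1$, then
$\Chat_p(\delta)\ge c\,\delta^{\beta(r,k)}$. If $p\ge1$ and $r\ge1$, then
$\Chat_p(\delta)=+\infty$.
\end{proposition}

\begin{proof}
Since $\Chat_p\ge\Chat_1$ for $p\ge1$, we may assume $p\le1$. Put
$\sigma:=\delta/2$, and let $\delta$ be so large that $\sigma\ge\sigma_0$ and
$p\sigma\ge\bar q$. Then $p\delta-q_i\ge p\sigma$ for all $i$. Suppose that
$\Chat_p(\delta)<+\infty$.

For an initial mode $i$, an initial state $x_0$ and a causal control $u$,
write
\[
    J(i,x_0,u):=\E_i\sup_{t\ge0}e^{p\delta t}\norm{x(t)}^p,
    \qquad
    W:=\inf\{J(i,x_0,u):D^i_k(x_0)=1\},
\]
where the infimum is over all three arguments. Taking $t=0$ shows that
$W\ge1$. Since $k<\mu$, there are a mode $i$ and a unit vector orthogonal to
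$\mathcal R^i_k$. Hence $W\le\Chat_p(\delta)^p<+\infty$. By homogeneity,
\begin{equation}\label{eq:W}
    J(j,y,v)\ge W\,D^j_k(y)^p
    \qquad\text{for every triple }(j,y,v).
\end{equation}

Choose $(i,x_0,u)$ with $D^i_k(x_0)=1$ and $J(i,x_0,u)\le2W$. Let $\xi$ be the
deterministic trajectory of mode $i$ that $x$ follows until the first jump.
The event $\{T_1>t\}$ has probability $e^{-q_it}$, so
$e^{(p\delta-q_i)t}\norm{\xi(t)}^p\le2W$ for all $t$. In the notation of
Lemma~\ref{lem:interpolation}, this gives $G(0)^p\le2W$.

Next, condition on $T_1=t$ and $\theta_1=j$. The control shifted by $t$ is
causal for the chain started at $j$, and the initial state is $\xi(t)$. By
\eqref{eq:law} and \eqref{eq:W},
\[
    2W\ge\int_0^\infty\sum_{j\in S_i}q_{ij}e^{-q_it}e^{p\delta t}\,
    W\,D^j_k(\xi(t))^p\,dt\ge W I.
\]
Thus $I\le2$. Now \eqref{eq:interpolation} yields
\[
    1\le C\,W^{\eta/p}\,\delta^{-(k-r)}.
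\]
If $p<1$, then $\eta>0$, and
$\Chat_p(\delta)\ge W^{1/p}\ge c\,\delta^{(k-r)/\eta}$, as claimed. If $p=1$
and $r\ge1$, then $\eta=0$, and the last display is false for large $\delta$.
\end{proof}

We turn to the upper bound, and assume $0<p<1$ from here on. Let $\delta\ge1$,
and let $\Gamma\ge1$ be a parameter. The constants $c,C$ will not depend on
$\Gamma$. For $1\le l\le\mu-1$, define heights and widths by
\begin{equation}\label{eq:heights}
    h_0:=1,
    \qquad
    h_l:=\max\bigl\{\delta h_{l-1},(\Gamma h_{l-1})^{1/(1-p)}\bigr\},
    \qquad
    \tau_l:=\frac{h_{l-1}}{h_l}.
\end{equation}

\begin{lemma}\label{lem:pulses}
The following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $1/\delta\ge\tau_1\ge\cdots\ge\tau_{\mu-1}$, and
$\tau_l\le h_l^p\tau_l\le1/\Gamma$ for $1\le l\le\mu-1$.
\item For fixed $\Gamma$ and $\delta\ge1$, we have
$h_{\mu-1}\asymp\delta^\alpha$. If $p>1/(\mu-1)$, then also
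$\tau_{\mu-1}\asymp\delta^{-p\alpha}$ and $p\alpha>1$.
\item There is $\chi\in C^{\mu-1}(\R)$, with $\chi^{(\mu-1)}$ Lipschitz and
$0\le\chi\le1$, that equals $1$ on $(-\infty,0]$ and $0$ on
$[\mu\tau_1,\infty)$. For $1\le l\le\mu-1$, it satisfies
$|\chi^{(l)}|\le2^{l-1}h_l$, and $\chi^{(l)}$ vanishes outside a union of
$2^{l-1}$ intervals of length at most $\mu\tau_l$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The sequence $h_l$ is nondecreasing. Hence so is
\[
    1/\tau_l=\max\bigl\{\delta,\Gamma^{1/(1-p)}h_{l-1}^{p/(1-p)}\bigr\}.
\]
Moreover, $h_l\ge1$ and $h_l^p\tau_l=h_{l-1}/h_l^{1-p}\le1/\Gamma$.

(ii) By induction, $h_l\asymp\delta^{a_l}$, where $a_0=0$ and
$a_l=\max\{a_{l-1}+1,a_{l-1}/(1-p)\}$. In particular, $a_l\ge l$. The first
entry attains the maximum exactly when $p(a_{l-1}+1)\le1$. Therefore $a_l=l$
for $l\le1/p$, and $a_l=a_{l-1}/(1-p)$ for $l>1/p$. This gives
$a_{\mu-1}=\alpha$. If $\mu-1>1/p$, then
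$a_{\mu-1}-a_{\mu-2}=p\alpha\ge p(\mu-1)>1$.

(iii) Put $\tau_\mu:=\tau_{\mu-1}$ and
$b_l:=\tau_l^{-1}\mathbf 1_{[0,\tau_l]}$, and define
\[
    \chi(t):=\int_t^\infty(b_1*\cdots*b_\mu)(s)\,ds.
\]
The integrand is a probability density supported in $[0,\mu\tau_1]$. With
$\Delta_lf:=(f-f(\cdot-\tau_l))/\tau_l$ we have $(b_l*f)'=\Delta_lf$. Hence
\[
    \chi^{(l)}=-\Delta_1\cdots\Delta_{l-1}(b_l*\cdots*b_\mu),
    \qquad 1\le l\le\mu-1.
\]
The function $b_l*\cdots*b_\mu$ is Lipschitz, bounded by $1/\tau_l$ and
supported in $[0,\mu\tau_l]$. The difference operators produce $2^{l-1}$ signed
translates of it, each divided by $\tau_1\cdots\tau_{l-1}$. It remains to note
that $\tau_1\cdots\tau_l=1/h_l$.
\end{proof}

\begin{proposition}[Upper bound for the prefactor]\label{prop:upper}
Let $0<p<1$. For every $\delta\ge1$ there is a $(\delta,M)$-family with
$M\le C\delta^\alpha$.
\end{proposition}

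\begin{proof}
Apply Property~\ref{pr:profile}, with $\Lambda=1$, to the function $\chi$ of
Lemma~\ref{lem:pulses}. The resulting $X_i$ vanishes for $t\ge\mu\tau_1$. On
$[0,\mu\tau_1]$ we have $e^{\delta t}(1+t)^{\mu-1}\le C$. Hence
$e^{\delta t}\norm{X_i(t)}\le Ch_{\mu-1}$ for all $t$, and
\[
    \int_0^\infty e^{p\delta t}\norm{X_i(t)}^p\,dt
    \le C\Bigl(\tau_1+\sum_{l=1}^{\mu-1}h_l^p\tau_l\Bigr)
    \le\frac C\Gamma.
\]
Fix $\Gamma$, independently of $\delta$, so that the right-hand side is at most
$1/(2\bar q)$. Then \eqref{eq:family} holds with $M=Ch_{\mu-1}$, and
Lemma~\ref{lem:pulses}(ii) gives the bound on $M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prefactor}]
Proposition~\ref{prop:upper} and Property~\ref{pr:family} give
\eqref{eq:main-upper}. Proposition~\ref{prop:lower} gives
\eqref{eq:main-lower}. For $(r,k)=(r_p,\mu-1)$, the two exponents agree by
\eqref{eq:alpha}.
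\end{proof}

\section{Proof of Theorem~\ref{thm:order}}
\label{sec:order}

In this section $1/(\mu-1)<p<1$. The order of the controller enters the lower
bound through the following inequality; see \cite{BE}.
Appendix~\ref{app:nikolskii} contains a short proof of the form we need.

\begin{lemma}\label{lem:nikolskii}
Let $f:\R\to\R$ solve a homogeneous linear differential equation of order $N$
with constant real coefficients. Then
\[
    |f(t)|^p\le\frac{2^{2/p}N}{t}\int_0^{2t}|f(s)|^p\,ds,
    \qquad t>0.
\]
\end{lemma}

\begin{proposition}[Lower bound for the order]\label{prop:order-lower}
Assume $\Hyp(r,k)$ with $r\ge1$, and suppose that $\beta:=\beta(r,k)$ satisfies
$p\beta>1$. For all sufficiently large $\delta$, every controller of order $d$
with $p$th-moment decay rate $\delta$ satisfies $n+d\ge c\,\delta^{p\beta-1}$.
\end{proposition}

\begin{proof}
Put $N:=n+d$ and $\sigma:=\delta/4$, and let $\delta$ be so large that
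$\sigma\ge\sigma_0$ and $p\sigma\ge\bar q$.

\medskip
\noindent\textit{Step 1: one mode.}
Let $\xi$ be the $x$-component of any solution of the closed loop with the
mode frozen at $i$. Restricting the expectation in \eqref{eq:rate} to
$\{T_1>t\}$ shows that $e^{(p\delta-q_i)t}\norm{\xi(t)}^p$ is bounded. Hence
$\xi(t)=O(e^{-3\sigma t})$, and Lemma~\ref{lem:interpolation} applies to $\xi$.

The closed-loop matrix of mode $i$ has size $N$. By the Cayley--Hamilton
theorem, Lemma~\ref{lem:nikolskii} applies to $t\mapsto\phi(e^{\sigma t}\xi(t))$
for every linear functional $\phi$. Choosing orthonormal bases of the spaces
$(\mathcal R^j_k)^\perp$, $j\in S_i$, we see that $g_i(x)^p$ is comparable to
$\sum_\phi|\phi(x)|^p$ for a fixed finite set of functionals. It follows that
$e^{p\sigma t}g_i(\xi(t))^p\le CNI/t$. By \eqref{eq:G-by-g},
\[
    G(t)^p\le CNI/t,
    \qquad t>0.
\]
Substituting this into \eqref{eq:interpolation} gives
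\[
    D^i_k(\xi(0))
    \le C\,I^{1/p}N^{\eta/p}
    \int_0^\infty t^{k-r-1-\eta/p}e^{-\sigma t}\,dt.
\]
The integral converges because $k-r-\eta/p=\eta(p\beta-1)/p>0$. Evaluating it,
we find
\begin{equation}\label{eq:one-mode}
    D^i_k(\xi(0))^p\le C_1\bigl(N\delta^{1-p\beta}\bigr)^\eta\,I,
\end{equation}
where $C_1$ does not depend on $\delta$ or on the controller.

\medskip
\noindent\textit{Step 2: successive jumps.}
Suppose that $C_1(N\delta^{1-p\beta})^\eta\le1$. Choose initial data with
$D^{\theta_0}_k(x(0))=1$, which is possible because $k<\mu$. Define
\[
    V_\nu:=e^{2p\sigma T_\nu}D^{\theta_\nu}_k(x(T_\nu))^p.
\]
On $\{\theta_\nu=i\}$, let $\xi_\nu$ be the $x$-component of the frozen closed
loop started from $(x(T_\nu),z(T_\nu))$. By \eqref{eq:law},
\begin{equation}\label{eq:V}
    \E[V_{\nu+1}\mid\F_\nu]
    =e^{2p\sigma T_\nu}\int_0^\infty e^{(2p\sigma-q_i)t}g_i(\xi_\nu(t))^p\,dt.
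\end{equation}
Since $2p\sigma-q_i\ge p\sigma$, estimate \eqref{eq:one-mode} shows that the
right-hand side is at least $V_\nu$. Hence $\E V_\nu\ge1$ for every $\nu$.

On the other hand, $g_i(x)^p\le\bar q\norm x^p$, and $e^{-q_it}$ is the
conditional probability that $T_{\nu+1}-T_\nu>t$. So \eqref{eq:V} also gives
\[
    \E V_{\nu+1}\le\bar q\;\E\int_{T_\nu}^{T_{\nu+1}}
    e^{2p\sigma t}\norm{x(t)}^p\,dt.
\]
Summing over $\nu$ and using \eqref{eq:rate}, we obtain
\[
    \sum_{\nu\ge1}\E V_\nu
    \le\bar q\int_0^\infty e^{p\delta t/2}\,\E\norm{x(t)}^p\,dt<+\infty.
\]
This is a contradiction. Therefore $N>C_1^{-1/\eta}\delta^{p\beta-1}$.
\end{proof}

The trajectories of Proposition~\ref{prop:upper} have compact support, so they
do not solve a linear equation with constant coefficients. We now replace them
by trajectories that do.

\begin{lemma}\label{lem:smoothing}
For all sufficiently large $\delta$ there is a real vector space $\mathcal E$
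of smooth functions on $\R$ with the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\dim\mathcal E\le C\delta^{p\alpha-1}$. The space $\mathcal E$ is
invariant under $d/dt$, and all eigenvalues of $d/dt$ on $\mathcal E$ have real
part $-2\delta$.
\item There is a $(\delta,M)$-family with $M\le C\delta^\alpha$ such that all
entries of $X_i$ and $U_i$ belong to $\mathcal E$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\chi$, $h_l$ and $\tau_l$ be as in Lemma~\ref{lem:pulses}, and write
$\tau:=\tau_{\mu-1}$. The parameter $\Gamma$ is fixed in Step~3. Until then,
$c$ and $C$ do not depend on it.

\medskip
\noindent\textit{Step 1: a geometric staircase.}
Put $P:=3\mu/\delta$ and $\rho:=e^{-2\delta P}=e^{-6\mu}$. Define $\chi_0$ on
$\R$ by
\[
    \chi_0(t):=\chi(t-P/3)+\frac{\rho}{1-\rho}\quad(0\le t\le P),
    \qquad
    \chi_0(t+P)=\rho\,\chi_0(t).
\]
It equals $1/(1-\rho)$ on $[0,P/3]$ and $\rho/(1-\rho)$ on $[2P/3,P]$. So the
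pieces match, and $\chi_0\in C^{\mu-1}(\R)$. The functions
\[
    f_l(t):=e^{2\delta t}\chi_0^{(l)}(t),
    \qquad 0\le l\le\mu-1,
\]
are $P$-periodic, and $f_{l+1}=f_l'-2\delta f_l$ for $l<\mu-1$. We have
$c\le f_0\le C$. For $l\ge1$, we have $|f_l|\le Ch_l$, and $f_l$ vanishes
outside a $P$-periodic set $\Sigma_l$. The set $\Sigma_l\cap[0,P]$ lies in
$[P/3,2P/3]$ and is a union of at most $2^{l-1}$ intervals of length at most
$\mu\tau_l$.

\medskip
\noindent\textit{Step 2: trigonometric approximation.}
Since $p\alpha>1$, we can fix an integer $\ell\ge1$ such that
\begin{equation}\label{eq:ell}
    (2\ell-1)(p\alpha-1)>\alpha.
\end{equation}
This implies $p(2\ell-1)>1$. Put $N:=\lceil P/\tau\rceil$, and consider the
Jackson kernel
\[
    \mathcal J(t):=\gamma
    \left(\frac{\sin(\pi Nt/P)}{\sin(\pi t/P)}\right)^{2\ell},
\]
where $\gamma$ is chosen so that $\int_0^P\mathcal J=1$. It is a nonnegative
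trigonometric polynomial of period $P$ and degree at most $\ell N$. The
quotient of sines is at least $2N/\pi$ for $|t|\le P/(2N)$, and its modulus is
at most $P/(2|t|)$ for $|t|\le P/2$. Since $P/N\le\tau$, these two bounds give
\[
    \int_{v\le|t|\le P/2}\mathcal J(t)\,dt\le C(1+v/\tau)^{1-2\ell},
    \qquad v\ge0.
\]
Let $\widetilde f_l:=\mathcal J*f_l$, the convolution being over one period.
Then $c\le\widetilde f_0\le C$, and
\begin{equation}\label{eq:tails}
    |\widetilde f_l(t)|
    \le Ch_l\bigl(1+\dist(t,\Sigma_l)/\tau\bigr)^{1-2\ell},
    \qquad 1\le l\le\mu-1.
\end{equation}
Using $p(2\ell-1)>1$, $\tau\le\tau_l$ and Lemma~\ref{lem:pulses}(i), we deduce
\begin{equation}\label{eq:period}
    \sum_{l=0}^{\mu-1}\int_0^P|\widetilde f_l(t)|^p\,dt
    \le CP+C\sum_{l=1}^{\mu-1}h_l^p(\tau_l+\tau)
    \le C\Bigl(\frac1\delta+\frac1\Gamma\Bigr).
\end{equation}

\medskip
\noindent\textit{Step 3: the trajectories.}
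Set $\widetilde\chi(t):=e^{-2\delta t}\widetilde f_0(t)$. Convolution commutes
with $d/dt-2\delta$, so
$\widetilde\chi^{(l)}=e^{-2\delta t}\widetilde f_l$ for $l\le\mu-1$. We have
$\widetilde\chi(0)\ge c$. Since $\dist(0,\Sigma_l)\ge P/3$, estimate
\eqref{eq:tails} gives
\[
    |\widetilde\chi^{(l)}(0)|\le Ch_{\mu-1}(\delta\tau)^{2\ell-1},
    \qquad 1\le l\le\mu-1.
\]
For fixed $\Gamma$, the right-hand side is
$O(\delta^{\alpha-(2\ell-1)(p\alpha-1)})$ by Lemma~\ref{lem:pulses}(ii). By
\eqref{eq:ell}, it is at most $1$ once $\delta$ exceeds a threshold depending
on $\Gamma$.

For such $\delta$, Property~\ref{pr:profile} applies to $\widetilde\chi$, with
$\Lambda$ independent of $\Gamma$ and $\delta$. It gives $X_i,U_i$ with
\[
    e^{\delta t}\norm{X_i(t)}
    \le Ce^{-\delta t/2}\sum_{l=0}^{\mu-1}|\widetilde f_l(t)|
    \le Ch_{\mu-1},
    \qquad t\ge0.
\]
The factor $e^{-p\delta t/2}$ is multiplied by $e^{-3p\mu/2}$ from one period
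to the next. Hence \eqref{eq:period} yields
\[
    \int_0^\infty e^{p\delta t}\norm{X_i(t)}^p\,dt
    \le C\Bigl(\frac1\delta+\frac1\Gamma\Bigr).
\]
Fix $\Gamma$ large, and then take $\delta$ large. This gives \eqref{eq:family}
with $M\le C\delta^\alpha$.

Finally, let $\mathcal E$ be spanned by the real and imaginary parts of
\[
    t^a\exp\bigl(-2\delta t+2\pi\sqrt{-1}\,bt/P\bigr),
    \qquad a=0,\ldots,\mu-1,\quad b=0,\ldots,\ell N.
\]
By Property~\ref{pr:profile}, it contains the entries of $X_i$ and $U_i$. Its
dimension is at most $\mu(2\ell N+1)$, and $N\le C\delta^{p\alpha-1}$ by
Lemma~\ref{lem:pulses}(ii). The other assertions in (i) are clear from the
spanning set.
\end{proof}

\begin{proposition}[Upper bound for the order]\label{prop:order-upper}
For all sufficiently large $\delta$ there is a controller
\eqref{eq:controller} of order at most $C\delta^{p\alpha-1}$ that satisfies
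\eqref{eq:rate} and \eqref{eq:order-prefactor}.
\end{proposition}

\begin{proof}
Take $\mathcal E$, $X_i$, $U_i$ and $M$ from Lemma~\ref{lem:smoothing}.

\medskip
\noindent\textit{Step 1: a controller for each mode.}
The space
\[
    \mathcal Z_i:=\{(\xi,v)\in\mathcal E^n\times\mathcal E^m:
    \dot\xi=A_i\xi+B_iv\}
\]
is invariant under $d/dt$. Each of its elements is uniquely of the form
$(X_ix,U_ix)+\zeta$, where $x=\xi(0)$ and $\zeta\in\mathcal Z_i$ has first
component vanishing at $t=0$. Let $z_i$ be the coordinate vector of $\zeta$ in a
basis of the subspace of such elements. Then $(x,z_i)$ are linear coordinates
on $\mathcal Z_i$, and $v(0)=K_ix+L_i'z_i$ for some matrices $K_i,L_i'$.

The $x$-coordinate of $(\dot\xi,\dot v)$ is $A_ix+B_iv(0)$. Hence the matrix of
$d/dt$ on $\mathcal Z_i$ has the form
\[
    \mathcal A_i=
    \begin{pmatrix}
        A_i+B_iK_i&B_iL_i'\\
        E_i'&F_i'
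    \end{pmatrix}.
\]
Its eigenvalues have real part $-2\delta$. The matrix $e^{\mathcal A_it}$
represents translation by $t$, so its upper-left block is $X_i(t)$.

\medskip
\noindent\textit{Step 2: the switched controller.}
Let $z:=(z_j)_{j\in\I}$ and $\lambda\ge\delta$. In mode $i$, use
\[
    u=K_ix+L_i'z_i,
    \qquad
    \dot z_i=E_i'x+F_i'z_i,
    \qquad
    \dot z_j=-\lambda z_j\quad(j\ne i).
\]
This controller has the form \eqref{eq:controller}. Its order is at most
$|\I|(n+m)\dim\mathcal E\le C\delta^{p\alpha-1}$. From now on $\delta$ is
fixed, and we choose $\lambda$.

Let $\Psi_i^\lambda(t)$ be $e^{\delta t}$ times the transition matrix of $(x,z)$
in mode $i$. It acts as $e^{(\mathcal A_i+\delta I)t}$ on $(x,z_i)$, and as
$e^{(\delta-\lambda)t}$ on the other blocks. Let $\Psi_i^\infty(t)$ act in the
same way on $(x,z_i)$, and as zero on the other blocks. There is $R\ge1$,
depending on $\delta$, such that $\norm{\Psi_i^\lambda(t)}\le R$ for all $i$,
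all $t\ge0$ and all $\lambda\in[\delta,\infty]$. Put $\Pi^\lambda_0:=I$ and
\[
    \Pi^\lambda_{\nu+1}
    :=\Psi^\lambda_{\theta_\nu}(T_{\nu+1}-T_\nu)\,\Pi^\lambda_\nu.
\]
Then $\norm{\Pi^\lambda_\nu}\le R^\nu$. The holding times are positive, so
$\Pi^\lambda_\nu\to\Pi^\infty_\nu$ almost surely as $\lambda\to\infty$.

\medskip
\noindent\textit{Step 3: the decay rate.}
Let $\lambda=\infty$ and $\nu\ge1$. Since $\theta_\nu\ne\theta_{\nu-1}$, the
block $z_{\theta_\nu}$ vanishes at time $T_\nu$. By Step~1,
$x(T_\nu+t)=X_{\theta_\nu}(t)x(T_\nu)$ until the next jump. We bound the first
and last factors of $\Pi^\infty_{\nu+2}$ by $R$, and use
Property~\ref{pr:family}, to get
\[
    \norm{\Pi^\infty_{\nu+2}}\le R^2\,Y_1\cdots Y_\nu,
    \qquad
    \E_i\norm{\Pi^\infty_{\nu+2}}^p\le R^{2p}2^{-\nu}.
\]
Choose $\nu_0$ with $\max_i\E_i\norm{\Pi^\infty_{\nu_0}}^p\le1/4$. By bounded
convergence, $\max_i\E_i\norm{\Pi^\lambda_{\nu_0}}^p\le1/2$ for all large
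$\lambda$. For these $\lambda$, the Markov property gives
\begin{equation}\label{eq:geometric}
    \E_i\norm{\Pi^\lambda_\nu}^p
    \le R^{p\nu_0}2^{-\lfloor\nu/\nu_0\rfloor},
    \qquad \nu\ge0.
\end{equation}
Moreover,
\[
    \sup_{t\ge0}e^{p\delta t}\norm{(x(t),z(t))}^p
    \le R^p\norm{(x(0),z(0))}^p\sum_{\nu\ge0}\norm{\Pi^\lambda_\nu}^p.
\]
The right-hand side has finite expectation, which proves \eqref{eq:rate}.

\medskip
\noindent\textit{Step 4: the prefactor.}
Let $Z^\lambda_\nu$ be the supremum of $e^{\delta t}\norm{x(t)}$ over
$t\in[T_\nu,T_{\nu+1})$ and over initial data with $\norm{x(0)}=1$ and $z(0)=0$.
The $x$-rows of $\Psi_i^\lambda$ do not depend on $\lambda$. Hence
\[
    Z^\lambda_\nu\le R\norm{\Pi^\lambda_\nu},
    \qquad
    |Z^\lambda_\nu-Z^\infty_\nu|\le R\norm{\Pi^\lambda_\nu-\Pi^\infty_\nu},
    \qquad
    Z^\infty_\nu\le M\,Y_0\cdots Y_{\nu-1}.
\]
By bounded convergence, $\E_i(Z^\lambda_\nu)^p\to\E_i(Z^\infty_\nu)^p$ for each
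$\nu$. Estimate \eqref{eq:geometric} supplies a summable majorant. Therefore
\[
    \lim_{\lambda\to\infty}\sum_{\nu\ge0}\E_i(Z^\lambda_\nu)^p
    =\sum_{\nu\ge0}\E_i(Z^\infty_\nu)^p\le2M^p.
\]
For large finite $\lambda$, the sum is at most $3M^p$ for every $i$. Since
$M\le C\delta^\alpha$, this proves \eqref{eq:order-prefactor}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
Proposition~\ref{prop:order-upper} gives \eqref{eq:order-upper} and
\eqref{eq:order-prefactor}. Proposition~\ref{prop:order-lower} gives
\eqref{eq:order-lower}, because $n$ is fixed and $p\beta(r,k)-1>0$. Finally,
$p>1/(\mu-1)$ implies $r_p\ge1$ and $p\alpha>1$. So \eqref{eq:order-lower}
applies with $(r,k)=(r_p,\mu-1)$ whenever $\Hyp(r_p,\mu-1)$ holds.
\end{proof}

\section{Examples}
\label{sec:examples}

The first example attains the exponent $\alpha$ for all $\mu\ge2$ and
$p\in(0,1)$. The second shows that exponentially large exponents are typical
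for single-input systems, even with only two modes.

\medskip
\noindent\textbf{Example 1: a ring with a moving actuator.}
Let $n\ge2$, and read indices modulo $n$. Let $\I=\{1,\ldots,n\}$ and
\[
    A_i=A,\qquad Ae_l=e_{l+1},\qquad B_i=e_i,\qquad q_{ij}>0\quad(i\ne j).
\]
Thus one actuator moves at random among the nodes of a directed ring. We have
$\mathcal R^i_l=\operatorname{span}\{e_i,\ldots,e_{i+l-1}\}$. Hence $\mu=n$ and
$\mathcal R^j_{n-1}=e_{j-1}^\perp$, so that
\[
    \bigcap_{j\ne i}\mathcal R^j_{n-1}=\operatorname{span}\{e_{i-1}\}.
\]
This line meets $\mathcal R^i_r$ only at the origin for $r\le n-2$. Therefore
$\Hyp(r_p,n-1)$ holds for every $p\in(0,1)$. For $p=1/2$ and $n\ge4$, the two
theorems give
\[
    \Chat_{1/2}(\delta)\asymp\delta^{2^{n-2}},
    \qquad
    \dhat_{1/2}(\delta)\asymp\delta^{2^{n-3}-1}.
\]
For $n=10$ these orders are $\delta^{256}$ and $\delta^{127}$. For $n=3$ we get
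$\alpha=\max\{2,1/(1-p)\}$, so every real number in $[2,\infty)$ occurs as an
exponent.

Now keep the chain, but let $B_i=e_1$ for all $i$. The controllability indices
of the modes do not change. By \eqref{eq:QW} and the case $r=0$ of
\eqref{eq:main-lower}, we have $\Chat_p(\delta)\asymp\delta^{n-1}$ and
$\dhat_p(\delta)=0$. So the indices of the modes and the jump rates do not
determine the exponent.

\medskip
\noindent\textbf{Example 2: generic single-input systems.}
Let $m=1$, so that $\mu=n$. Fix the rates and put $s:=\min_i|S_i|\ge1$. We claim
that if $r\le s(n-k)$, then $\Hyp(r,k)$ holds for all $(A_i,B_i)_{i\in\I}$
outside a proper algebraic set.

Write $\mathcal K^j_l:=[B_j,\ldots,A_j^{l-1}B_j]$. For controllable modes,
condition \eqref{eq:H} at mode $i$ is equivalent to the injectivity of
\[
    \bigl(w,(w_j)_{j\in S_i}\bigr)\longmapsto
    \bigl(\mathcal K^i_rw-\mathcal K^j_kw_j\bigr)_{j\in S_i}.
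\]
The matrix of this map is polynomial in the data, so injectivity fails on an
algebraic set. To see that this set is proper, note that every complete flag of
$\R^n$ is the flag $(\mathcal R_l)$ of some controllable single-input pair, and
that different modes can be chosen independently. If $r\le|S_i|(n-k)$, we can
choose $|S_i|$ subspaces of codimension $n-k$ whose intersection meets a given
$r$-dimensional subspace only at the origin. Taking the union of the
exceptional sets over $i$ proves the claim.

\smallskip
\noindent\textit{(a) Enough successors.}
If $s\ge r_p$, we may take $(r,k)=(r_p,n-1)$. A generic system then has
$\Chat_p(\delta)\asymp\delta^\alpha$. If moreover $p>1/(n-1)$, it has
$\dhat_p(\delta)\asymp\delta^{p\alpha-1}$.

\smallskip
\noindent\textit{(b) Any number of successors.}
For every $s\ge1$ we may take $k=n-r$ with $1\le r<n/2$, which gives
$\beta(r,k)=(n-2r)(1-p)^{-r}$. Let $p=1/2$, $n\ge4$ and
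$r=\lfloor n/2\rfloor-1$. Then $\beta(r,k)\ge2^{n/2}$. Hence a generic system,
with as few as two modes, satisfies
\[
    \Chat_{1/2}(\delta)\ge c\,\delta^{2^{n/2}},
    \qquad
    \dhat_{1/2}(\delta)\ge c\,\delta^{2^{n/2-1}-1}
\]
for large $\delta$. We do not determine the exact generic exponents when
$s<r_p$.

\section{Appendix}
\label{sec:appendix}

\renewcommand{\thesubsection}{\Alph{subsection}}
\subsection{Proofs of the properties in Section~\ref{sec:preliminaries}}
\label{app:properties}

\begin{proof}[Proof of Property~\ref{pr:family}]
On $\{\theta_\nu=j\}$, formulas \eqref{eq:law} and \eqref{eq:family} give
\[
    \E_i[Y_\nu^p\mid\F_\nu]
    =\int_0^\infty q_je^{-q_jt}e^{p\delta t}\norm{X_j(t)}^p\,dt\le\frac12.
\]
On $[T_\nu,T_{\nu+1})$, use the causal control
$u(t)=U_{\theta_\nu}(t-T_\nu)x(T_\nu)$. On this interval
$x(t)=X_{\theta_\nu}(t-T_\nu)x(T_\nu)$, and so
$e^{\delta t}\norm{x(t)}\le MY_0\cdots Y_{\nu-1}\norm{x(0)}$. Bounding the
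supremum over $\nu$ by a sum, we obtain
\[
    \E_i\sup_{t\ge0}e^{p\delta t}\norm{x(t)}^p
    \le M^p\norm{x(0)}^p\sum_{\nu\ge0}2^{-\nu}
    =2M^p\norm{x(0)}^p.
    \qedhere
\]
\end{proof}

\begin{proof}[Proof of Property~\ref{pr:chain}]
Let $Q_l$ be the orthogonal projection onto $(\mathcal R^i_l)^\perp$. Both
$\Ran B_i$ and $A_i\mathcal R^i_l$ lie in $\mathcal R^i_{l+1}$. Hence
$Q_{l+1}\dot\xi=Q_{l+1}A_iQ_l\xi$ almost everywhere. Integrate from $t$ to $t'$,
take norms, and let $t'\to\infty$.
\end{proof}

\begin{proof}[Proof of Property~\ref{pr:profile}]
Fix $i$ and discard redundant inputs. By Brunovsk\'y's theorem
\cite{Brunovsky}, a linear change of state and input, together with a constant
feedback, turns the controllable pair $(A_i,B_i)$ into independent chains
$y^{(\kappa)}=v$ of lengths $\kappa\le\mu$. The state of such a chain is
$(y,\ldots,y^{(\kappa-1)})$.

In each chain put $y:=\chi w$, where $w$ is a polynomial of degree less than
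$\kappa$. By Leibniz's rule, prescribing $y(0),\ldots,y^{(\kappa-1)}(0)$ gives a
triangular linear system for $w(0),\ldots,w^{(\kappa-1)}(0)$. Its diagonal
entries equal $\chi(0)\ge1/\Lambda$, and its other entries are at most
$2^\mu\Lambda$ in modulus. Thus $w$ depends linearly on $x(0)$, with
coefficients bounded by $C_\Lambda\norm{x(0)}$.

The state involves derivatives of $\chi w$ up to order $\mu-1$, and the input
involves derivatives up to order $\mu$. Returning to the original coordinates
gives $X_i$ and $U_i$ of the stated form, together with \eqref{eq:profile}.
\end{proof}

\subsection{Proof of the Nikolskii inequality}
\label{app:nikolskii}

\begin{proof}[Proof of Lemma~\ref{lem:nikolskii}]
The solutions of the equation form a translation-invariant space of dimension
$N$. For $h>0$, let $\psi_1,\ldots,\psi_N$ be a basis of this space that is
orthonormal in $L^2(0,h)$. The mean of $\sum_l\psi_l^2$ over $[0,h]$ is $N/h$,
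so this sum is at most $N/h$ at some $s_1\in[0,h]$. By the Cauchy--Schwarz
inequality, every solution $\psi$ satisfies
$\psi(s_1)^2\le(N/h)\int_0^h\psi^2$. Applying this to translates of $f$ gives
\begin{equation}\label{eq:L2}
    f(s)^2\le\frac Nh\int_{s-h}^{s+h}f^2,
    \qquad s\in\R,\quad h>0.
\end{equation}

Put $w(s):=\min\{s,2t-s\}$, and let $s_0$ maximize $w|f|^p$ on $[0,2t]$. We may
assume that the maximum is positive. Let $h:=w(s_0)/2$. On $[s_0-h,s_0+h]$ we
have $w\ge h$, and hence $|f|\le2^{1/p}|f(s_0)|$. By \eqref{eq:L2},
\[
    f(s_0)^2\le\frac Nh\bigl(2^{1/p}|f(s_0)|\bigr)^{2-p}\int_0^{2t}|f|^p.
\]
It follows that
\[
    t|f(t)|^p\le w(s_0)|f(s_0)|^p=2h|f(s_0)|^p
    \le2^{2/p}N\int_0^{2t}|f|^p.
    \qedhere
\]
\end{proof}

\end{document}
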